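\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\NZ}{\mathsf{NZ}}
\newcommand{\lin}{\mathsf{Lin}}
\newcommand{\bnsel}{\mathsf{BN\mbox{-}Sel}}
\newcommand{\optsel}{\mathsf{Opt\mbox{-}Sel}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\begin{document}
\title{Optimal Sparsity for Attribute-Efficient Evolvability\\ of Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angelino and Kanade (2013) showed that $k$-sparse linear functions can be evolved attribute-efficiently in Valiant's model under $\Delta$-smooth distributions. Their representations have $O((k/\Delta)^4(u/l)^2)$ variables, where the non-zero coefficients of the target have magnitudes in $[l,u]$.

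We show that the right number of variables is $\Theta(k/\Delta^2)$. We give a simple mutator, with no memory beyond the current linear function, that succeeds from any starting representation with at most $123k/\Delta^2$ variables. The number of generations does not depend on the dimension $n$. No lower bound on the coefficients is needed, and the guarantee holds agnostically, for ideal functions that are not linear. Conversely, when selection uses true expected losses, every mechanism with at most $k/(8\Delta^2)$ variables and $n^{\lfloor k/2\rfloor}$ mutants per generation needs a number of generations linear in $n$. This lower bound is unconditional and allows arbitrary memory and computation. Our mechanism relies on neutral drift, which sometimes increases the loss. For mechanisms that never increase it, we show that the threshold is $\Theta(k/\Delta^4)$.
\end{abstract}

\section{Introduction}

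Valiant's model of evolvability~\cite{LV} asks which functions can be acquired through mutation and selection with feasible resources. An organism computes a function of its environment, and its fitness is its closeness to an \emph{ideal function}. In each generation it produces mutants, one of which survives on the basis of its aggregate performance. Feldman~\cite{F08} characterized the model by correlational statistical queries, and P.~Valiant~\cite{PV} connected its real-valued version to weak optimization. Both results turn general algorithms into evolutionary ones by storing the history of a computation in the organism.

Angelino and Kanade~\cite{AK} proposed that the complexity of the organism should itself be treated as a resource. They took as ideal functions the linear functions of $k$ out of $n$ attributes, with non-zero coefficients of magnitude between $l$ and $u$. They assumed that each attribute carries independent noise of variance $\Delta^2$. Their main theorem says that this class evolves attribute-efficiently through linear functions of
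\[ K=5184\,(k/\Delta)^4(u/l)^2 \]
variables. For $l=0$ they let $K$ grow polynomially with the inverse of the accuracy $\epsilon$. Their work leaves open how large $K$ has to be, and even whether $K=k$ would do. This paper determines the answer up to a constant factor.

\subsection{Sparsity as a Resource}

The motivation in~\cite{AK} comes from transcription networks, where $K$ corresponds to the number of factors that regulate a gene. This number is small in nature. It therefore matters whether a circuit that ends with $k$ inputs must pass through ancestors with about $k$ inputs or about $k^4$, and whether one weak input in the target forces many more.

A tight budget also changes what evolution has to do. To try a new variable the organism must discard an old one, and all the old ones may be useful. Our mechanism lets the two weakest variables exchange weight, in steps too small for selection to detect, until one of them disappears. This resembles the fixation of an allele by neutral drift~\cite{Kimura}.

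\subsection{Our Contributions}

Our main result (Theorem~\ref{thm:main}) is that $K\le 123k/\Delta^2$ variables suffice. The model, the selection rule and the distributions are those of the main theorem of~\cite{AK}. As in that theorem, the representation is just a weight vector, the mutants are independent draws from a simple distribution, and the starting point is arbitrary. The new bound is linear in $k$ and does not involve $u$, $l$ or $\epsilon$. Evolution takes $\tilde O(u^2k^3/(\Delta^2\epsilon))$ generations. If the ideal function is not a sparse linear function, the mechanism comes within $\epsilon$ of the loss of the best function in the class.

Second, we prove a matching lower bound (Theorem~\ref{thm:lower}). Suppose $K\le k/(8\Delta^2)$ and there are at most $n^q$ mutants per generation, where $2\le q\le k/2$. Then $n/K^{O(q)}$ generations pass before the organism acquires even one relevant variable. In particular, for $\Delta^2\le1/8$ there is no \emph{proper} attribute-efficient mechanism of this kind. The mutator may be computationally unbounded, may keep any amount of memory in the representation, and may choose its starting point. Some limit on the number of mutants is necessary, since $O(n^k)$ mutants can cover a fine grid of all targets. The bound is proved for selection by true expected loss. It therefore applies to every mechanism that works for all sufficiently accurate loss estimates, as ours and that of~\cite{AK} do.

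Third, we consider \emph{monotone} mechanisms, in which the loss never increases (Theorem~\ref{thm:monotone}). The original mutator of~\cite{AK} already works with $K=O(k/\Delta^4)$, and no monotone mechanism does better from an arbitrary start. So for small $\Delta$, occasional increases in the loss are necessary to reach the optimal sparsity.

\subsubsection*{Related Work}

Direct mechanisms for evolving linear functions were given by P.~Valiant~\cite{PV} and by Nock and Nielsen~\cite{NN}. The latter is agnostic and distribution-free. Neither keeps its representations sparse, and we know of no earlier improvement on the sparsity bound of~\cite{AK}. Monotone evolution is studied in~\cite{F12,KVV}. Steering evolution by neutral mutations of unequal probabilities goes back to Feldman~\cite{F08}.

The closest results lie in sparse convex optimization, where $1/\Delta^2$ plays the role of the restricted condition number $\kappa$. Shalev-Shwartz, Srebro and Zhang~\cite{SSZ} obtained sparsity $O(k\kappa\log(1/\epsilon))$ by greedy selection and $O(k\kappa^2)$ by local search. Axiotis and Sviridenko~\cite{AS} showed that the quadratic bound is tight for orthogonal matching pursuit with replacement. Theorem~\ref{thm:monotone} is an evolutionary counterpart of these results on local search, with a lower bound that covers arbitrary mutators.

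Axiotis and Sviridenko also reached sparsity $O(k\kappa)$, by regularizing all but an adaptively chosen set of coordinates, and we owe to them the idea that partial regularization removes a factor of $\kappa$. Their algorithm reads gradients, re-optimizes over its support, remembers the regularized set and searches for the optimal value. None of this is available to our mutator, which moreover cannot choose among the beneficial mutations. Our potential function is built from the trimmed $\ell_1$ penalty (see~\cite{BCM}). Our drift mutation is a small-step form of the pivotal method of Deville and Till\'e~\cite{DT}, also known as dependent rounding~\cite{Sri}.

On the negative side, linear dependence on $\kappa$ is necessary for a family of standard algorithms~\cite{FKT,AS}. Lin, Mirrokni and Woodruff~\cite{LMW} ruled out sparsity $O(k\kappa^{1-\gamma})$, for any fixed $\gamma>0$, in polynomial-time sparse least squares, assuming a version of the Small-Set Expansion Hypothesis. Theorem~\ref{thm:lower} has a different source of hardness. Its targets are noiseless, and ordinary least squares recovers them exactly. The obstacle is the small amount of information that selection among sparse organisms passes on.

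\subsubsection*{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} presents the mechanism, the lower bound and the monotone case, and Section~\ref{sec:conclusion} lists open questions. Each theorem is derived from a few claims, which are proved in the appendix.

\section{Model and Preliminaries}
\label{sec:model}

\subsection{Valiant's Evolvability Framework}

We follow the formulation in~\cite{AK}. Let $D$ be a distribution over $\reals^n$ and let $f:\reals^n\to\reals$ be the ideal function. A representation $r$ in a set $R$ describes a function on $\reals^n$, and several representations may describe the same function. The expected loss of $r$ is $L(r)=\E_{x\sim D}[(r(x)-f(x))^2]$.

An \emph{evolutionary algorithm} consists of $R$, an efficient randomized mutator, a sample size $s$, a tolerance $t>0$ and a selection rule. The values $s$ and $t$ may depend on the current representation and on $\epsilon$, within polynomial bounds. In one generation, the mutator maps the current representation $r$, the \emph{parent}, to a multiset of \emph{mutants}. The mutator has no access to $f$ or $D$. The empirical losses $\hat L$ of the parent and the mutants are computed on a fresh sample of $s$ points, and a survivor is chosen by one of two rules.
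\begin{enumerate}
\item $\bnsel$: A mutant $r'$ is \emph{beneficial} if $\hat L(r')\le\hat L(r)-t$, and \emph{neutral} if $|\hat L(r')-\hat L(r)|<t$. The survivor is a uniformly random beneficial mutant if there is one, and otherwise a uniformly random neutral mutant. If there is neither, evolution halts with output $\bot$.
\item $\optsel$: Let $y$ be the least empirical loss of a mutant. If $y>\hat L(r)+t$, the output is $\bot$. Otherwise the survivor is uniform among the mutants with $\hat L(r')\le y+t$.
\end{enumerate}
Mutants are always counted with multiplicity. We call selection \emph{exact} if $L$ is used in place of $\hat L$. Exact selection is one of the allowed behaviors in the variant of the model where an adversary supplies accurate estimates~\cite{F08}.

\begin{definition}[\cite{LV,AK}]
A class $C$ is evolvable under a class of distributions if a single evolutionary algorithm has the following property. For every $f\in C$, every $D$ in the class, every $\epsilon>0$ and every starting representation, with probability at least $1-\epsilon$ it reaches loss below $\epsilon$ within polynomially many generations. The algorithm is attribute-efficient if the number of generations is independent of $n$ and $s$ is polylogarithmic in $n$.
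\end{definition}

As in~\cite{AK}, evolution succeeds at the first generation in which the loss is small enough.

\subsection{Sparse Linear Functions}
\label{sec:linear}

We identify $w\in\reals^n$ with the function $x\mapsto w\cdot x$. We write $e^i$ for the $i$th unit vector and $\NZ(w)=\{i: w_i\ne0\}$, and call $w$ \emph{$K$-sparse} if $|\NZ(w)|\le K$. The class $\lin^k_{l,u}$ consists of the $k$-sparse vectors whose non-zero entries have magnitude in $[l,u]$. The largest of these classes is $\lin^k_{0,u}$. The usual vector norms are written $|w|_1$ and $|w|_2$, while $\|w\|^2=\E_D[(w\cdot x)^2]$. We assume $n>K$ throughout and, like~\cite{AK}, ignore finite precision.

\begin{definition}[\cite{AK}]
A distribution $D$ is $\Delta$-smooth $G$-nice if it is the law of $x=\tilde x+\eta$, where $\eta$ is uniform on $[-\sqrt3\Delta,\sqrt3\Delta]^n$ and independent of $\tilde x$, and if $\E[x]=0$, $\E[x_i^2]\le1$ for all $i$, and $|x|_2\le G$ always.
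\end{definition}

These conditions force $\Delta\le1$ and $G^2\ge n\Delta^2$, so a bound that involves $G$ depends implicitly on $n$. We state sample sizes instead in terms of a bound $\Gamma$ on $\max_i|x_i|$. One can always take $\Gamma=G$.

The correlations of the variables with the residual of $w$, and the largest of their magnitudes, are
\[ c_i(w)=\E[x_i(f(x)-w\cdot x)],\qquad M(w)=\max_i|c_i(w)|. \]
The first inequality below is contained in the proof of~\cite[Lemma 1]{AK}.

\begin{lemma}\label{lem:basic}
Let $D$ be $\Delta$-smooth $G$-nice and let $\E[f^2]<\infty$. For all $w,d\in\reals^n$ we have $\Delta|d|_2\le\|d\|\le|d|_1$ and $M(w)\le\sqrt{L(w)}$. Moreover $L(w+d)=L(w)-2c(w)\cdot d+\|d\|^2$, and so
\begin{equation}\label{eq:two}
\Delta^2|d|_2^2\ \le\ L(w+d)-L(w)+2c(w)\cdot d\ \le\ |d|_1^2 .
\end{equation}
\end{lemma}

\section{Evolving Sparse Linear Functions}
\label{sec:results}

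\subsection{Evolving with $O(k/\Delta^2)$ Variables Using $\bnsel$}
\label{sec:upper}

Fix any $B\ge10uk$, and let
\[ N=\lceil120k/\Delta^2\rceil,\qquad K=k+N+1,\qquad R=\{w: |\NZ(w)|\le K,\ |w|_1\le B\}. \]
Thus $K\le123k/\Delta^2$ and $R\subseteq\lin^K_{0,B}$. We allow any ideal function with
\begin{equation}\label{eq:f}
\E[f(x)^2]\le B^2\qquad\text{and}\qquad|f(x)|\le B\Gamma\ \text{ on the support of }D .
\end{equation}
This includes every $f\in\lin^k_{0,u}$. It gives $L\le4B^2$ on $R$, so we may assume $\epsilon\le4B^2$. Set
\[ \sigma=\frac1{5000}\sqrt{\frac\epsilon N},\qquad\alpha=100\sigma^2 . \]
Then $\sigma\le B/25000$ and $\alpha\le B\sigma$.

Order the coordinates of $w$ by decreasing magnitude, breaking ties by index, and let $a_1(w)\ge a_2(w)\ge\cdots$ be the magnitudes. Write $w=w^{\head}+w^{\tail}$, where $w^{\head}$ keeps the first $k$ coordinates in this order. Define
\[ A(w)=|w^{\tail}|_1,\qquad\lambda(w)=100\sigma+\frac{A(w)}N,\qquad\gamma(w)=\frac\alpha{\lambda(w)}\le\sigma . \]
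Call $w$ \emph{full} if $|\NZ(w)|=K$. The mutator outputs $m$ independent draws from the following procedure.
\begin{enumerate}
\item If $w$ is not full:
\begin{enumerate}
\item \emph{Stepping}: With probability $1/60$, let $y=w\pm\gamma(w)e^i$, with the sign and $i\in[n]$ uniformly random. Output $y$ if $|y|_1\le B$, and $By/|y|_1$ otherwise.
\item \emph{Shrinking}: With probability $59/60$, output $w-\min\{1,\gamma(w)/A(w)\}\,w^{\tail}$. (This is $w$ if $A(w)=0$.)
\end{enumerate}
\item \emph{Drifting}: If $w$ is full, let $i$ and $j$ be the $K$th and $(K-1)$th coordinates in the order. Output, with a uniformly random sign,
\[ w\pm\min\{\sigma,|w_i|\}\,\bigl(\sgn(w_i)e^i-\sgn(w_j)e^j\bigr). \]
\end{enumerate}
Drifting preserves $|w|_1$, and all outputs lie in $R$. The tolerance is $14B\sigma$ if $w$ is full and $14\alpha$ otherwise. (A single tolerance also works; see Remark~\ref{rem:tol}.)

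We measure progress by the potential $\Psi=L+P$, where the \emph{penalty} of a $K$-sparse vector is
\[ P(w)=3N\lambda(w)^2+5\,a_{K-1}(w)\,a_K(w)+2\sigma^2\,\mathbf 1[w\text{ is full}] . \]
The idea is as follows. Selection sees only $L$, but the mutator shortens its steps as the tail gets heavier. As a result, any step that selection finds beneficial gains enough to pay for the penalty it creates. If no step is beneficial, all correlations are small, and then the tail can be shrunk at little cost. The last two terms of $P$ pay in advance for the drift that frees a slot.

Let $v$ minimize $L$ over $\lin^k_{0,u}$, and let $\exc(w)=L(w)-L(v)$. The first claim is the reason shrinking is cheap. Its right-hand side involves $k$ and not $K$.

\begin{claim}\label{cl:tail}
For every $w\in R$, \ $\exc(w)+2c(w)\cdot w^{\tail}\le5kM(w)^2/\Delta^2$.
\end{claim}

\begin{claim}\label{cl:penalty}
If $w\in R$ is not full, every mutant $w'$ of $w$ has $P(w')\le P(w)+12\alpha$.
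\end{claim}

\begin{claim}\label{cl:cases}
Suppose that $w\in R$ is not full and that $\exc(w)\ge\epsilon$.
\begin{enumerate}
\item[(a)] If $M(w)\ge9\lambda(w)$, some stepping mutant $w'$ has $L(w')\le L(w)-15\alpha$.
\item[(b)] Otherwise the shrinking mutant $w'$ has $L(w')\le L(w)+4\alpha$ and $\Psi(w')\le\Psi(w)-2\alpha$.
\end{enumerate}
\end{claim}

\begin{claim}\label{cl:drift}
If $w\in R$ is full, its two mutants $w^\pm$ satisfy $|L(w^\pm)-L(w)|\le9B\sigma$ and
$\frac12(\Psi(w^+)+\Psi(w^-))\le\Psi(w)-\sigma^2$.
\end{claim}

These claims are proved in Appendix~\ref{app:upper}. They give our main result.

\begin{theorem}\label{thm:main}
Let $D$ be $\Delta$-smooth $G$-nice with $\max_i|x_i|\le\Gamma$, let $f$ satisfy~(\ref{eq:f}), and let $0<\delta<1$. Start the above mutator at any point of $R$ and use the rule $\bnsel$. With probability at least $1-\delta$, within $g$ generations it reaches a representation $w$ with
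\[ L(w)<\min_{v\in\lin^k_{0,u}}L(v)+\epsilon . \]
The resources are as follows.
\begin{enumerate}
\item Every representation has at most $K\le123k/\Delta^2$ variables.
\item The number of generations is $g=O(KB^2\epsilon^{-1}\log(2/\delta))$, independent of $n$ and $G$.
\item The number of mutants is $m=O(n\log(ng/\delta))$, and $s=O(K^2B^4\Gamma^4\epsilon^{-2}\log(ng/\delta))$.
\end{enumerate}
In particular, for every $l\ge0$ the class $\lin^k_{l,u}$ is attribute-efficiently evolvable with representations in $\lin^K_{0,10uk}$. The guarantee also holds if the empirical losses are replaced by arbitrary estimates within $\alpha/2$ of the expected losses.
\end{theorem}

\begin{proof}
Let $g=\lceil10B^2/\sigma^2\rceil\lceil\log_2(2/\delta)\rceil$ and $\Lambda=\ln(16(n+1)g/\delta)$. Take $m=\lceil180n\Lambda\rceil$ and $s=\lceil32B^4\Gamma^4\Lambda/\alpha^2\rceil$.

Call the estimates of a generation \emph{accurate} if $|\hat L-L|\le\alpha/2$ for the parent and for all of the at most $2n+1$ vectors that the mutator could produce from it. This event does not depend on the mutator's draws. Pointwise losses lie in $[0,4B^2\Gamma^2]$, so by Hoeffding's inequality it fails with probability at most $(4n+4)e^{-\Lambda}$.

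For a parent that is not full, call the draws \emph{typical} if all $2n$ steps occur and at most $m/30$ draws are steps. By a union bound and a Chernoff bound, this fails with probability at most $2ne^{-m/(120n)}+e^{-m/180}\le(2n+1)e^{-\Lambda}$.

Modify the process by replacing inaccurate estimates with exact values, and atypical draws with a fixed typical list. Over $g$ generations this changes the process with probability at most $\delta/2$. We show that in the modified process, given any history, a parent $w$ with $\exc(w)\ge\epsilon$ has a survivor $w'\ne\bot$, and
\begin{equation}\label{eq:progress}
\E[\Psi(w')]\le\Psi(w)-\sigma^2 .
\end{equation}
Note that every estimated difference of losses is within $\alpha$ of the true difference.

Suppose first that $w$ is full. Since $9B\sigma+\alpha<14B\sigma$, Claim~\ref{cl:drift} shows that all mutants are neutral. The survivor is then a uniformly chosen draw, so it is $w^+$ or $w^-$ with equal probability. The same claim gives~(\ref{eq:progress}).

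Suppose next that $w$ is not full and some mutant is beneficial. The survivor then has $L(w')\le L(w)-13\alpha$. By Claim~\ref{cl:penalty}, $\Psi(w')\le\Psi(w)-\alpha$.

Finally, suppose that $w$ is not full and no mutant is beneficial. The step in Claim~\ref{cl:cases}(a) would be present and beneficial, so case (b) holds. The estimated loss of the shrinking mutant exceeds that of $w$ by at most $5\alpha$. As this mutant is not beneficial, it is neutral. Hence shrinking draws make up at least $29/30$ of the neutral mutants. Any other neutral mutant raises $L$ by at most $15\alpha$, and so raises $\Psi$ by at most $27\alpha$. The expected change in $\Psi$ is at most
\[ -\tfrac{29}{30}\cdot2\alpha+\tfrac1{30}\cdot27\alpha<-\alpha . \]
Since $\alpha\ge\sigma^2$, this proves~(\ref{eq:progress}).

On $R$ we have $N\lambda^2\le2N(100\sigma)^2+2B^2/N\le B^2/50$ and $a_K\le a_{K-1}\le A/N\le\lambda$. Hence $0\le\Psi\le5B^2$. Summing~(\ref{eq:progress}) shows that, from any state, the expected time until $\exc<\epsilon$ is at most $5B^2/\sigma^2$. By Markov's inequality, each block of $\lceil10B^2/\sigma^2\rceil$ generations succeeds with probability at least $1/2$, given that the earlier blocks failed. So the modified process fails with probability at most $\delta/2$. The only property of the estimates that we used is their accuracy, which gives the last assertion.
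\end{proof}

\begin{remark}\label{rem:tol}
To use the tolerance $14\alpha$ everywhere, replace $\sigma$ by the smaller value $\alpha/B$ in the drifting mutation and in the last term of $P$. Claim~\ref{cl:drift} and~(\ref{eq:progress}) then hold with $\alpha/B$ in place of $\sigma$, and the other claims are unchanged. The sparsity stays the same, and $g=O(K^2B^4\epsilon^{-2}\log(2/\delta))$.
\end{remark}

\begin{remark}
Smoothness is used only through the left side of~(\ref{eq:two}), and only for $(K+k)$-sparse $d$. The theorem therefore holds for every bounded distribution with $\E[x_i^2]\le1$ and $\|d\|\ge\Delta|d|_2$ for all such $d$, including discrete ones.
\end{remark}

\subsection{A Matching Lower Bound}
\label{sec:lower}

In this section a representation may be an arbitrary string, provided that the function it describes is a $K$-sparse linear function. The mutator and the tolerance are unrestricted. Fix integers $q,k,K$ with
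\begin{equation}\label{eq:range}
2\le q\le k/2,\qquad k\le K\le k/(8\Delta^2).
\end{equation}

We hide a set $T$ of $k$ relevant variables among decoys. The target is $f_T=u\sum_{i\in T}e^i$. Each $j\in[n]$ receives a \emph{type} $\theta_j$ from the set $\mathcal T=[K]\times[K]\times[q]$, and the types determine the covariances of the decoys. The construction ensures that within any one sparse function, up to $q$ relevant variables look exactly like decoys of suitable types. Call $\theta'\in\mathcal T^n$ \emph{near} $\theta$ if the two differ in at most $q$ coordinates, all of them in $T$.

\begin{claim}\label{cl:disguise}
There are $\Delta$-smooth $3\sqrt n$-nice distributions $D_{\theta,T}$ on $[-3,3]^n$, and functions $L^\theta:\reals^n\to\reals$ defined without reference to $T$, with the following properties. Here $L^{\theta,T}$ is the loss for $f_T$ under $D_{\theta,T}$.
\begin{enumerate}
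\item[(a)] $L^\theta(w)$ depends on $\theta$ only through the coordinates in $\NZ(w)$.
\item[(b)] If $\NZ(w)\cap T=\emptyset$, then $L^{\theta,T}(w)=L^\theta(w)$.
\item[(c)] If $w$ is $K$-sparse and $|\NZ(w)\cap T|\le q$, then $L^{\theta,T}(w)=L^{\theta'}(w)$ for some $\theta'$ near $\theta$.
\end{enumerate}
\end{claim}

Different mutants need different $\theta'$ in part (c). To treat a whole generation at once, we use a property of the selection rules. List the mutants in uniformly random order, and implement selection by taking the first eligible mutant in the list. For a given tolerance, selection is then a function of the vector $y=(y_0,y_1,\dots,y_m)$ of losses of the parent and the mutants. The \emph{outcome} of $y$ is the position of the survivor, or $\bot$. For $\optsel$, the outcome also includes the position of the first mutant of least loss. Position $0$ and the positions in the outcome are \emph{marked} by $y$.

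\begin{claim}\label{cl:select}
Both selection rules have the following properties.
\begin{enumerate}
\item[(a)] If $y$ and $y'$ agree at every position marked by either, they have the same outcome.
\item[(b)] For each $y$ there are sets $C_j\subseteq\reals$, one for each unmarked position $j$, such that the following holds. A vector $y'$ that agrees with $y$ at the positions marked by $y$ has the same outcome as $y$ if and only if $y'_j\in C_j$ for all unmarked $j$.
\end{enumerate}
\end{claim}

Both claims are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Assume~(\ref{eq:range}). Consider any evolutionary algorithm whose representations describe $K$-sparse linear functions and which produces at most $n^q$ mutants per generation. Run it from any fixed starting representation with exact selection, under $\bnsel$ or $\optsel$. For every $g\ge1$ there are a $\Delta$-smooth $3\sqrt n$-nice distribution on $[-3,3]^n$ and a target with $k$ non-zero coefficients, all equal to $u$, for which the following holds with probability at least $1-gK^{4q+3}/n$. No representation reached in the first $g$ generations contains a relevant variable, and each has loss at least $ku^2\Delta^2$.
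\end{theorem}

\begin{proof}
Fix the coins of the mutator and of the random orderings in all generations. Choose $\theta\in\mathcal T^n$ and the $k$-set $T\subseteq[n]$ uniformly and independently. It suffices to bound the probability of failure over $(\theta,T)$, since averaging over the coins then yields one pair that is hard for the randomized algorithm.

The \emph{true run} is the run of $g$ generations that uses the losses $L^{\theta,T}$. The \emph{$\theta$-run} uses $L^\theta$ instead, and does not depend on $T$. Let $V(\theta)$ be the set of variables that occur in the starting representation or in a marked mutant of the $\theta$-run. Then $|V(\theta)|\le(2g+1)K\le3gK$. Consider two events.
\begin{enumerate}
\item[(i)] $V(\theta')\cap T=\emptyset$ for every $\theta'$ near $\theta$, including $\theta$ itself.
\item[(ii)] No mutant in the $\theta$-run contains more than $q$ variables of $T$.
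\end{enumerate}

Suppose that both hold. We first show by induction that for every $\theta'$ near $\theta$, the $\theta'$-run has the same outcomes as the $\theta$-run. If the two runs have agreed so far, they have the same parent, tolerance and list of mutants. By (i), the parent and the mutants marked in either run avoid $T$. By Claim~\ref{cl:disguise}(a), these have the same losses in both runs. Claim~\ref{cl:select}(a) then gives the same outcome.

We next show, again by induction, that the true run has these outcomes too. Let $C_j$ be the sets of Claim~\ref{cl:select}(b) for the current generation of the $\theta$-run. By Claim~\ref{cl:disguise}(b), the true losses agree with $L^\theta$ at the marked positions. Let $w$ be the mutant at an unmarked position $j$. By (ii) and Claim~\ref{cl:disguise}(c), $L^{\theta,T}(w)=L^{\theta'}(w)$ for some $\theta'$ near $\theta$. The $\theta'$-run has the same outcome and the same marked losses as the $\theta$-run, so this value lies in $C_j$. As this holds for every unmarked $j$, the true run has the same outcome. Thus all its survivors avoid $T$, and by Lemma~\ref{lem:basic} each has loss at least $\Delta^2ku^2$.

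It remains to bound the probability that (i) or (ii) fails. Form $\tilde\theta$ from $\theta$ by choosing a uniformly random $q$-subset of $T$ and redrawing the types on it. Then $\tilde\theta$ is uniform and independent of $T$, so $V(\tilde\theta)$ meets $T$ with probability at most $3gKk/n$. On the other hand, given $(\theta,T)$, each near $\theta'$ equals $\tilde\theta$ with probability at least $\binom kq^{-1}(K^2q)^{-q}\ge K^{-4q}$. Therefore
\[ \Pr[\text{(i) fails}]\le K^{4q}\cdot3gKk/n\le3gK^{4q+2}/n . \]
The $\theta$-run has at most $gn^q$ mutants, and they are independent of $T$. Hence
\[ \Pr[\text{(ii) fails}]\le gn^q\binom K{q+1}\Bigl(\frac kn\Bigr)^{q+1}\le gK^{2q+2}/n . \]
Since $K\ge4$, the sum of the two bounds is at most $gK^{4q+3}/n$.
\end{proof}

Representations with fewer than $k$ variables have loss at least $u^2\Delta^2$ on such targets. So for $k\ge4$ and all $\Delta\le1$, under exact selection with at most $n^{\lfloor k/2\rfloor}$ mutants, the least sparsity that permits a number of generations independent of $n$ lies between $k/(8\Delta^2)$ and $123k/\Delta^2$.

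\subsection{Evolving Monotonically}
\label{sec:monotone}

We now ask what can be done if the loss may never increase. Recall the mutator of~\cite{AK} on $\lin^K_{0,B}$. It chooses with equal probability among three operations. The first scales $w$ by a random factor in $[-1,1]$. The second \emph{adjusts} a random non-zero coefficient by redrawing it uniformly from $[-B,B]$. The third \emph{adds} a random absent variable with a uniform coefficient in $[-B,B]$; if $w$ already has $K$ variables, it also deletes a random one of them, which is a \emph{swap}. We use this mutator with $B=u$. The next two claims are proved in Appendix~\ref{app:monotone}.

\begin{claim}\label{cl:swap}
Let $K=k+\lceil28k/\Delta^4\rceil$, $\beta=\min\{u^2,\epsilon/(4K)\}$ and $\alpha'=\min\{\beta^2/(4u^2),\Delta^2\epsilon/(8k)\}$. Let $D$ be $\Delta$-smooth $G$-nice, $f\in\lin^k_{0,u}$ and $w\in\lin^K_{0,u}$. If $L(w)\ge\epsilon$, then some adjustment, addition or swap available at $w$ lowers the loss by at least $\alpha'$.
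\end{claim}

\begin{claim}\label{cl:trap}
Let $\Delta\le1/6$ and $2\le k\le K\le k/(150\Delta^4)$, and put $w^0=u\sqrt{k/K}\sum_{j\le K}e^j$. For each $k$-set $T\subseteq[n]\setminus[K]$ there is a $\Delta$-smooth $3\sqrt n$-nice distribution under which, for the target $f_T$, we have $L(w^0)=3ku^2\Delta^2$ and $L(w)>L(w^0)$ for every $K$-sparse $w\ne w^0$ with $|\NZ(w)\cap T|\le k/2$.
\end{claim}

\begin{theorem}\label{thm:monotone}
\begin{enumerate}
\item With $K=k+\lceil28k/\Delta^4\rceil$ and $B=u$, the mutator of~\cite{AK} evolves $\lin^k_{0,u}$ attribute-efficiently under $\Delta$-smooth $G$-nice distributions, using $\bnsel$. With probability at least $1-\epsilon$, the loss decreases in every generation until it is below $\epsilon$.
\item Let $\Delta,k,K,w^0$ be as in Claim~\ref{cl:trap}, and let $n\ge2K^2$. Consider any evolutionary algorithm whose representations describe $K$-sparse linear functions, with at most $m$ mutants per generation. Start it at a representation of $w^0$, and use either rule with empirical or exact losses. For every $g$ there is an instance from Claim~\ref{cl:trap} on which the following holds, except with probability $gm(2K^2/n)^{k/2}$. If the represented function changes within $g$ generations, its first change increases the loss.
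\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, note that $\sqrt L\le2Ku$ on $\lin^K_{0,u}$. So moving the redrawn coefficient in Claim~\ref{cl:swap} by at most $h=\alpha'/(8Ku)\le u$ within $[-u,u]$ changes the loss by at most $4Kuh=\alpha'/2$. While $L\ge\epsilon$, each draw therefore gains $\alpha'/2$ with probability at least $p=h/(6nKu)$.

Take $t=\alpha'/4$, $g=\lceil32K^2u^2/\alpha'\rceil$ and $m=\lceil p^{-1}\ln(2g/\epsilon)\rceil$. Except with probability $\epsilon/2$, each of the first $g$ generations with $L\ge\epsilon$ contains such a draw. By Hoeffding's inequality, a sample of size $O((Ku\Gamma)^4\alpha'^{-2}\log(mg/\epsilon))$ makes all estimates accurate to $\alpha'/16$, except with probability $\epsilon/2$. In that case such a draw is beneficial, and every beneficial mutant gains at least $\alpha'/8$. The initial loss is at most $4K^2u^2$, so $g$ generations suffice.

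For part 2, choose $T$ uniformly and implement selection by random orderings, as in Section~\ref{sec:lower}. Define a reference run that always takes the first mutant describing $w^0$, and stops if there is none. This run is independent of $T$. Mutants that describe the same function receive the same estimate, so the true run agrees with the reference run for as long as its survivors describe $w^0$. By Claim~\ref{cl:trap}, its first change can avoid increasing the loss only if some mutant of the reference run contains $p'=\lfloor k/2\rfloor+1$ variables of $T$. This has probability at most $gm\binom K{p'}(k/(n-K))^{p'}\le gm(2K^2/n)^{k/2}$. Averaging gives a fixed $T$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under smooth distributions, an organism needs to carry about $1/\Delta^2$ variables for each relevant one if it is to evolve in a time independent of the number of attributes. Stepping, shrinking and drifting achieve this ratio, and memory and computation improve it by at most a constant factor. If fitness may never decrease, the ratio is squared.

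Several questions remain. Theorem~\ref{thm:lower} does not cover a mechanism that fails under exact selection and works only by exploiting the fluctuations of a finite sample. We do not know whether such a mechanism could be sparser. Theorem~\ref{thm:main} bounds the time needed to reach a good representation, and we have not analyzed how long the process stays near one or how it tracks a moving target~\cite{KVV,NN}. Finally, we have not optimized constants, and it would be interesting to know whether the transition occurs at a sharp multiple of $k/\Delta^2$.

\appendix
\section{Omitted Proofs}

\subsection{Proofs from Section~\ref{sec:linear}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The $\eta_i$ have mean $0$ and variance $\Delta^2$, and are independent of each other and of $\tilde x$. Hence $\|d\|^2=\E[(d\cdot\tilde x)^2]+\Delta^2|d|_2^2$. Since $\E[x_i^2]\le1$, the triangle inequality gives $\|d\|\le|d|_1$, and Cauchy--Schwarz gives $|c_i(w)|\le\sqrt{L(w)}$. The formula for $L(w+d)$ follows by expanding the square.
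\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}
\label{app:upper}

We omit the argument $w$ from $c,M,A,\lambda,\gamma,\exc$ and $a_j$. Two facts about a $K$-sparse vector $y$ are used below. First, $A(y)=\min_{|H|=k}\sum_{i\notin H}|y_i|$. Second, $a_{K-1}(y)\le A(y)/N\le\lambda(y)$, because the $N$ numbers $a_{k+1}(y),\dots,a_{K-1}(y)$ all belong to the tail. We also use the left side of~(\ref{eq:two}) with $d=v-w$, which reads
\begin{equation}\label{eq:convex}
2c\cdot(v-w)\ge\exc+\Delta^2|v-w|_2^2 .
\end{equation}

\begin{proof}[Proof of Claim~\ref{cl:tail}]
Let $d=v-w$. Let $H$ be the set of the $k$ head coordinates, and let $T\supseteq\NZ(v)$ have size $k$. Since $|T\setminus H|=|H\setminus T|$ and $H$ holds the largest coordinates,
\[ \sum_{i\in T\setminus H}|w_i|\le\sum_{i\in H\setminus T}|w_i|=\sum_{i\in H\setminus T}|d_i| . \]
Using $|v_i|\le|d_i|+|w_i|$ and then Cauchy--Schwarz, we get
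\[ |v-w^{\head}|_1=\sum_{i\in H}|d_i|+\sum_{i\in T\setminus H}|v_i|\le\sum_{i\in T}|d_i|+2\sum_{i\in H\setminus T}|d_i|\le\sqrt{5k}\,|d|_2 . \]
Now $w^{\tail}=(v-w^{\head})-d$, so~(\ref{eq:convex}) gives
\[ \exc+2c\cdot w^{\tail}\le2M\sqrt{5k}\,|d|_2-\Delta^2|d|_2^2\le5kM^2/\Delta^2 . \qedhere \]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:penalty}]
Reducing the magnitudes of coordinates never increases $P$. This handles shrinking, and also the rescaling in a step. It remains to consider $y=w\pm\gamma e^i$. We have $A(y)\le A+\gamma$, so $\lambda(y)\le\lambda+\gamma/N$. If $y$ is full, then $w_i=0$ and $a_K(y)\le|y_i|=\gamma$. Otherwise $a_K(y)=0$. Since $P(w)=3N\lambda^2$, $\gamma\lambda=\alpha$ and $\gamma\le\sigma$,
\begin{align*}
P(y)-P(w)&\le3N\bigl((\lambda+\gamma/N)^2-\lambda^2\bigr)+5\gamma(\lambda+\gamma/N)+2\sigma^2\\
&=11\alpha+8\gamma^2/N+2\sigma^2\le12\alpha . \qedhere
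\end{align*}
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:cases}]
(a) Choose $i$ with $|c_i|=M$, and let $y=w+\sgn(c_i)\gamma e^i$. The corresponding mutant is $w'=by$, where $B/(B+\gamma)\le b\le1$. Thus $b\ge0.99$ and $(1-b)B\le b\gamma$. The displacement
\[ d=w'-w=b\,\sgn(c_i)\gamma e^i-(1-b)w \]
has $|d|_1\le2\gamma$. By~(\ref{eq:convex}) and $|v|_1\le uk\le B/10$, we have $c\cdot w\le c\cdot v\le MB/10$. Hence
\[ c\cdot d\ge b\gamma M-(1-b)MB/10\ge0.9\,b\gamma M\ge8\alpha . \]
By~(\ref{eq:two}), $L(w')-L(w)\le-16\alpha+4\sigma^2\le-15\alpha$.

(b) Since $M<9\lambda$ and $k/\Delta^2\le N/120$, Claim~\ref{cl:tail} gives
\begin{equation}\label{eq:small}
\exc+2c\cdot w^{\tail}\le\tfrac{27}8N\lambda^2 .
\end{equation}
Also $|2c\cdot w^{\tail}|\le2MA\le18N\lambda^2$. Therefore $25\cdot10^6N\sigma^2=\epsilon\le\exc\le25N\lambda^2$, that is, $\lambda\ge1000\sigma$. It follows that $A=N(\lambda-100\sigma)\ge0.9N\lambda>\gamma$.

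The shrinking mutant is thus $w'=w-(\gamma/A)w^{\tail}$. By~(\ref{eq:two}) and~(\ref{eq:small}),
\[ L(w')-L(w)\le\frac\gamma A\cdot\frac{27}8N\lambda^2+\gamma^2\le3.75\alpha+\sigma^2=3.76\alpha . \]
Moreover $w'$ is not full and $A(w')=A-\gamma$. So $P(w')-P(w)=-6\alpha+3\gamma^2/N\le-5.99\alpha$. Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:drift}]
Let $h=\min\{\sigma,a_K\}$, and write $w^\pm=w\pm d$, where $|d|_1=2h$. Since $M\le2B$, inequality~(\ref{eq:two}) gives $|L(w^\pm)-L(w)|\le8B\sigma+4\sigma^2\le9B\sigma$.

We now average each term of $\Psi$ over the two signs. The linear terms in~(\ref{eq:two}) cancel, so $L$ rises by at most $4h^2$ on average. The two modified coordinates have magnitudes $a_K\pm h$ and $a_{K-1}\mp h$. Both lie outside the head of $w$ and their sum is unchanged, so $A(w^\pm)\le A$. Thus $3N\lambda^2$ does not rise.

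The product $a_{K-1}(w^\pm)a_K(w^\pm)$ is the least product of the magnitudes of $w^\pm$ at two distinct coordinates of $\NZ(w)$. It is therefore at most $(a_K\pm h)(a_{K-1}\mp h)$, whose average is $a_{K-1}a_K-h^2$. So the terms of $\Psi$ other than the indicator fall by at least $5h^2-4h^2=h^2$ on average.

The indicator term cannot rise, so we are done if $h=\sigma$. If $h<\sigma$, then $h=a_K$ and $w^-$ is not full. In this case the indicator term falls by at least $\sigma^2$ on average.
\end{proof}

\subsection{Proofs from Section~\ref{sec:lower}}
\label{app:lower}

For $p\ge2$, a \emph{$p$-simplex} is a uniformly random permutation $(\xi_1,\dots,\xi_p)$ of the following vector. If $p$ is even, half of its entries are $1$ and half are $-1$. If $p$ is odd, one entry is $0$ and the others are split equally between $\pm\sqrt{p/(p-1)}$. In both cases $\sum_i\xi_i=0$ and $|\xi_i|\le\sqrt{3/2}$. Also $\E[\xi_i]=0$, $\E[\xi_i^2]=1$, and $\E[\xi_i\xi_j]=-1/(p-1)$ for $i\ne j$.

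\begin{proof}[Proof of Claim~\ref{cl:disguise}]
Let $\mu=\Delta^2/k$. By~(\ref{eq:range}), $K\mu\le1/8$, $\mu\le1/32$ and $\Delta^2\le1/8$. Put
\[ p_1=(K-1)(\mu+4\mu^2),\qquad p_2=(q-1)\Bigl(\mu+\frac1{2(k-1)}\Bigr),\qquad p_3=\frac34-\Bigl(\frac12+2\mu\Bigr)^2-p_1-p_2 . \]
Then
\[ p_3=\frac12-(K+q)\mu-4K\mu^2-\frac{q-1}{2(k-1)}\ge\frac12-\frac3{16}-\frac1{64}-\frac14>0 . \]
Take the following independent objects: uniform signs $z,z_1,\dots,z_n$; a $k$-simplex $(\xi_i)_{i\in T}$; a $K$-simplex $(\zeta_a)_{a\in[K]}$; a $q$-simplex $(\chi_{b,h})_{h\in[q]}$ for each $b\in[K]$; and the smoothing noise $\eta$. Let $D_{\theta,T}$ be the law of
\begin{align}
x_i&=\tfrac12z+\tfrac1{\sqrt2}\xi_i+\eta_i&&(i\in T),\nonumber\\
x_j&=(\tfrac12+2\mu)z+\sqrt{p_1}\,\zeta_a+\sqrt{p_2}\,\chi_{b,h}+\sqrt{p_3}\,z_j+\eta_j&&(j\notin T,\ \theta_j=(a,b,h)).\label{eq:decoy}
\end{align}
Every coordinate has mean $0$ and variance $3/4+\Delta^2\le1$. By Cauchy--Schwarz, its square is at most $1+\frac32+\frac32+1+3<9$. So the distribution is $\Delta$-smooth $3\sqrt n$-nice and is supported on $[-3,3]^n$.

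Let $\rho=\frac14+\mu$ and $\rho'=\frac14-\frac1{2(k-1)}$. Direct calculation gives the following covariances between distinct variables.
\begin{center}
\begin{tabular}{ll}
a relevant variable and a decoy & $\frac12(\frac12+2\mu)=\rho$\\[3pt]
two decoys with $a\ne a'$ and $b\ne b'$ & $(\frac12+2\mu)^2-\frac{p_1}{K-1}=\rho$\\[3pt]
two relevant variables & $\rho'$\\[3pt]
two decoys with $a\ne a'$, $b=b'$ and $h\ne h'$ & $\rho-\frac{p_2}{q-1}=\rho'$
\end{tabular}
\end{center}
Furthermore $f_T(x)=u(kz/2+\sum_{i\in T}\eta_i)$. Since $\Delta^2=k\mu$, it follows that $\E[f_T(x)x_j]=uk\rho$ for every $j\in[n]$, relevant or not, and that $\E[f_T(x)^2]=u^2k^2\rho$.

Let $\Sigma^\theta$ be the covariance matrix obtained by defining all $n$ variables by~(\ref{eq:decoy}), and set
\[ L^\theta(w)=u^2k^2\rho-2uk\rho\sum_jw_j+w^\top\Sigma^\theta w . \]
The loss $L^{\theta,T}$ is given by the same formula, with the covariance matrix of $D_{\theta,T}$ in place of $\Sigma^\theta$. Parts (a) and (b) follow.

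For (c), let $I=\NZ(w)\cap T$ and $J=\NZ(w)\setminus T$. We may assume that $I\ne\emptyset$. We assign new types $(a,b,h)$ to the members of $I$. Since $|I|+|J|\le K$, we can give them distinct values of $a$ that do not occur in $J$. Since $|J|<K$, we can give them a common value of $b$ that does not occur in $J$. Since $|I|\le q$, we can give them distinct values of $h$. The resulting $\theta'$ is near $\theta$. By the table, $\Sigma^{\theta'}$ agrees with the covariance matrix of $D_{\theta,T}$ on $\NZ(w)\times\NZ(w)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:select}]
(a) Under either rule, deleting unmarked mutants from the list does not change which mutants form the outcome. Delete all mutants marked by neither $y$ nor $y'$. The two remaining lists of losses are identical.

(b) We state the conditions on the unmarked positions $j$, starting with $\bnsel$. If the survivor is at position $j_0$ and is beneficial, they are $y'_j>y_0-t$ for $j<j_0$. If it is neutral, they are $y'_j\ge y_0+t$ for $j<j_0$ and $y'_j>y_0-t$ for $j>j_0$. If the outcome is $\bot$, they are $y'_j\ge y_0+t$ for all $j$.

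For $\optsel$, let $j_1$ be the position of the first minimizer. The conditions are $y'_j>y_{j_1}$ for $j<j_1$ and $y'_j\ge y_{j_1}$ for $j>j_1$. If there is a survivor, at position $j_0$, we also require $y'_j>y_{j_1}+t$ for $j<j_0$.

In every case the conditions are necessary and sufficient, and each involves a single unmarked position.
\end{proof}

\subsection{Proofs from Section~\ref{sec:monotone}}
\label{app:monotone}

\begin{proof}[Proof of Claim~\ref{cl:swap}]
Let $S=\NZ(w)$, $T=\NZ(f)$, $d=f-w$, $c=c(w)$ and $L=L(w)$. Then $L=c\cdot d\ge\Delta^2|d|_2^2$, and $|d_i|\le2u$ for all $i$.

Suppose that $c_id_i\ge\beta$ for some $i\in S$. Adding $\beta d_i/(4u^2)$ to $w_i$ moves it part of the way to $f_i$, so it stays in $[-u,u]$. By~(\ref{eq:two}), this adjustment gains at least $\beta^2/(4u^2)$.

Otherwise, $X=\sum_{i\in T\setminus S}c_id_i\ge L-K\beta\ge3L/4$. Put $b_i=\Delta^2d_i/2$ for $i\in T\setminus S$, so that $|b_i|\le u$. Then
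\[ \sum_{i\in T\setminus S}(2c_ib_i-2b_i^2)\ge\Delta^2(X-L/2)\ge\Delta^2X/3 . \]
So some $i\in T\setminus S$ has $2c_ib_i-2b_i^2\ge\Delta^2X/(3k)$. If $|S|<K$, adding $b_ie^i$ gains at least this much, which exceeds $\alpha'$.

If $|S|=K$, note that
\[ \sum_{j\in S\setminus T}c_jw_j=X+\sum_{j\in S\cap T}c_jd_j-L\le X,\qquad\sum_{j\in S\setminus T}w_j^2\le\frac L{\Delta^2}\le\frac{4X}{3\Delta^2} . \]
Since $|S\setminus T|\ge28k/\Delta^4$, some $j\in S\setminus T$ has
\[ 2c_jw_j+2w_j^2\le\frac{14X}{3\Delta^2}\cdot\frac{\Delta^4}{28k}=\frac{\Delta^2X}{6k} . \]
By~(\ref{eq:two}), the swap $w+b_ie^i-w_je^j$ gains at least
\[ (2c_ib_i-2b_i^2)-(2c_jw_j+2w_j^2)\ge\frac{\Delta^2X}{6k}\ge\frac{\Delta^2\epsilon}{8k} . \qedhere \]
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:trap}]
By scaling we may take $u=1$. Let $S=[K]$ and $\omega=\sqrt{k/K}$. Take a uniform sign $z$, a $k$-simplex $(\xi_i)_{i\in T}$, a $K$-simplex $(\zeta_j)_{j\in S}$ and the smoothing noise $\eta$, all independent. Define
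\[ x_i=\frac{\xi_i}{\sqrt2}+\frac{2\Delta z}{\sqrt k}+\eta_i\quad(i\in T),\qquad x_j=\frac{\zeta_j}{\sqrt2}+\frac{\Delta z}{\sqrt K}+\eta_j\quad(j\in S), \]
and $x_j=\eta_j$ for all other $j$. Every coordinate has mean $0$, variance at most $1$ and magnitude at most $3$. The residual of $w^0$ is
\[ f_T(x)-w^0\cdot x=\Delta\sqrt k\,z+\sum_{i\in T}\eta_i-\omega\sum_{j\in S}\eta_j . \]
Hence $L(w^0)=3k\Delta^2$, and $c_i(w^0)$ equals $3\Delta^2$ for $i\in T$ and $0$ otherwise.

Let $w=w^0+d$ be $K$-sparse, with $d\ne0$ and $p=|\NZ(w)\cap T|\le k/2$. Put $y=\sum_{i\in T}d_i$ and $\bar d=\frac1K\sum_{j\in S}d_j$. By Lemma~\ref{lem:basic}, $L(w)-L(w^0)=\|d\|^2-6\Delta^2y$. This is positive if $p=0$, so assume that $p\ge1$. Keeping only the contributions of $\xi$, $\zeta$ and $\eta$,
\[ \|d\|^2\ge\frac12\Bigl(\sum_{i\in T}d_i^2-\frac{y^2}k\Bigr)+\frac12\sum_{j\in S}(d_j-\bar d)^2+\Delta^2K\bar d^2 . \]
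Since $\sum_{i\in T}d_i^2\ge y^2/p$ and $p\le k/2$, the first term is at least $y^2/(4p)$. Moreover $y^2/(4p)-6\Delta^2y\ge-36\Delta^4p$.

Since $w$ is $K$-sparse, at least $p$ coordinates $j\in S$ have $d_j=-\omega$. So the other two terms sum to at least
\[ \frac p2(\omega+\bar d)^2+\Delta^2K\bar d^2\ge\frac{\omega^2}{2/p+1/(\Delta^2K)}=\frac p{2K/k+p/(\Delta^2k)} . \]
By our assumptions, $2K/k\le1/(75\Delta^4)$ and $p/(\Delta^2k)\le1/(2\Delta^2)\le1/(72\Delta^4)$. The last expression therefore exceeds $36\Delta^4p$, and $L(w)>L(w^0)$.
\end{proof}

\end{document}
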